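# Extremal Eigenvalues of the Batch Hessian: A Short Proof by Completing a Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the formula of Granziol, Zohren and Roberts for the extremal eigenvalues of a mini-batch Hessian. It covers dependent entries, unequal variances and any empirical Hessian of rank $o(P)$, where $P$ is the number of parameters. The hypotheses as originally printed do not imply the formula. We therefore require the two variance conditions uniformly over rows and take the entries to be sub-Gaussian, and we show by example that none of these changes can be omitted. In the proof, one fixed $3\times3$ matrix absorbs the dependence, a completed square gives the upper bound, and a geometric test vector gives the lower bound. No result of random matrix theory is used, not even the semicircle law.

**Keywords:** Batch Hessian, Random Matrix Theory, Spectral Outliers, Dependent Entries

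## 1 Introduction

The curvature of the loss limits the learning rate at which a neural network can be trained. In stochastic training the relevant curvature is that of a mini-batch. Granziol, Zohren and Roberts (2020), henceforth GZR, model the batch Hessian as a low-rank empirical Hessian plus a random fluctuation matrix with dependent entries. Their main result (Theorem 4, in their Section 5) says that noise of scale $s$ moves the top eigenvalue $\lambda_1$ to $\lambda_1+s^2/\lambda_1$ if $\lambda_1>s$, and to $2s$ otherwise. Their rules for scaling the learning rate rest on this formula.

This paper establishes the following.

- The theorem cannot be proved exactly as printed. Its conditions are averages over rows, whereas a single row can move an extremal eigenvalue.
- Under uniform versions of those conditions the whole conclusion holds, at both edges and in both regimes. Only the rank of the empirical Hessian is restricted.
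- The proof needs no counting of walks, resolvent estimates or comparison with a Gaussian matrix.

Section 2 discusses earlier proofs and Section 3 illustrates the idea. Section 4 sets out the model and the counterexamples. Section 5 derives the theorem from a central lemma, which is proved in full in Appendix A. Section 6 concludes.

## 2 Motivation

GZR combine the semicircle law of Götze, Naumov and Tikhomirov (2012) with the perturbation theorem of Benaych-Georges and Nadakuditi (2011). The latter assumes fixed rank, orthogonal invariance, and convergence of the extremal eigenvalues of the noise. A semicircle law supplies none of these, and the appendix of GZR treats only Gaussian noise. Baskerville et al. (2022) later replaced invariance by an assumption on the eigenvectors of the noise. Our aim is an argument that starts from conditions on the entries alone.

### 2.1 Related Work

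**Proofs of the Transition:** The phenomenon is named after Baik, Ben Arous and Péché (2005). Additive versions are due to Péché (2006), Féral and Péché (2007), Capitaine, Donati-Martin and Féral (2009), and Knowles and Yin (2013), among others.

The shortest treatment we know for unequal variances is that of Geng, He, Liu and Zou (2026). It combines an imported sharp moment bound, the semicircle law, an isotropic law and a count of the zeros of a determinant. It allows heavier tails and sparser matrices than we do, but assumes independent entries and fixed rank. Bandeira, Cipolloni, Schröder and van Handel (2024) allow growing rank for Gaussian matrices and independent sums. They use free probability, ultracontractivity and the universality theorem of Brailovskaya and van Handel (2024).

For rotation-invariant Gaussian noise there are short arguments by tridiagonalisation (see Bloemendal and Virág, 2013) or by Gaussian comparison. Tropp (2026) transfers Gaussian upper bounds to independent sums and martingales. We know of no earlier proof for the dependent model considered here.

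**Origins of the Method:** The closest work is Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang (2026). They prove matrix concentration by writing multiplication by a random matrix, on a space of polynomials, in terms of creation and annihilation operators. Their method also yields the upper half of the formula of Lehner (1999). That viewpoint, and Lehner's expression $K^{-1}+\mathcal S(K)$ used below, are not ours.

What we add is the nonsymmetric matrix $T$ of Appendix A. It takes the place of a basis of orthogonal polynomials and needs no independence. It gives Lehner's bound with the realised squared entries in place of variances, and it gives the matching lower bound.

For scalar $K$, our inequality is a form of positivity of the Bethe Hessian (Saade, Krzakala and Zdeborová, 2014). The matrices $F_m$ below imitate the non-backtracking recursion, whose link to Chebyshev polynomials is well known (Sodin, 2007). Lemma 1 is a Stein-type argument in the spirit of Chatterjee (2007).

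## 3 Illustration of the Key Result

For $\theta\ge0$ put
$$\rho(\theta)=\begin{cases}\theta+1/\theta,&\theta>1,\\2,&\theta\le1.\end{cases}$$
Let $V$ be the right shift on square-summable sequences and let $\Pi$ project onto the first coordinate. Then $V^{\top}V=I$ and $\Pi V=0$, so for $z>0$,
$$z^{-1}I+z(I-\Pi)-V-V^{\top}=z^{-1}\big(V-z(I-\Pi)\big)^{\top}\big(V-z(I-\Pi)\big)\succeq0.$$
Hence the spectrum of $\theta\Pi+V+V^{\top}$ lies below $\max(\theta,z)+1/z$. On the other hand, for $0<y<1$ the vector $(1,y,y^2,\dots)$ has Rayleigh quotient $\theta(1-y^2)+2y$. Optimising either bound gives $\rho(\theta)$.

The proof repeats this calculation. The fluctuation matrix plays the part of $V+V^{\top}$, and $\Pi$ projects onto the range of the empirical Hessian.

## 4 Random Matrix Model of the Batch Hessian

### 4.1 Conditions on the fluctuation matrix

For batch size $B$ and dataset size $N>B$, put $\mathfrak b=B/(1-B/N)$. The model of GZR is
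$$H_{batch}=H_{emp}+\epsilon,\qquad \epsilon=X/\sqrt{\mathfrak b}.$$
Here $H_{emp}$ is deterministic, $X$ is random, and both are real symmetric $P\times P$ matrices. Limits are taken as $P\to\infty$. A random $o(1)$ tends to zero in probability, and a scalar added to a matrix means that multiple of the identity.

Let $\mathfrak F^{ij}$ be the $\sigma$-algebra generated by all entries other than $X_{ij}=X_{ji}$. Fix $\sigma_\epsilon>0$ and write
$$\sigma_{ij}^2=\mathbb EX_{ij}^2,\qquad d_{ij}=\mathbb E(X_{ij}^2\mid\mathfrak F^{ij})-\sigma_{ij}^2,\qquad \bar\sigma_i^2=\frac1P\sum_j\sigma_{ij}^2.$$
We assume
$$\mathbb E(X_{ij}\mid\mathfrak F^{ij})=0.\tag{0}$$
This is condition (1.1) of Götze et al. (2012), and GZR invoke it in proving their Theorem 3. The other conditions are as follows.

| As printed in GZR | As used here |
|---|---|
| (i) $\ \mathbb E\,\frac1P\sum_i\frac1P\sum_j\lvert d_{ij}\rvert\to0$ | (i′) $\ \mathbb E\max_i\frac1P\sum_j\lvert d_{ij}\rvert\to0$ |
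| (ii) $\ \frac1P\sum_i\lvert\bar\sigma_i^2-\sigma_\epsilon^2\rvert\to0$ | (ii′) $\ \max_i\lvert\bar\sigma_i^2-\sigma_\epsilon^2\rvert\to0$ |
| (iii) $\ \max_i\bar\sigma_i^2\le C$ | (iii′) $\ \max_{i,j}\mathbb Ee^{\gamma X_{ij}^2}\le2$ for a fixed $\gamma>0$ |

For independent centred entries, (0) and (i′) are automatic. Condition (iii′) quantifies the Gaussian tails to which GZR appeal. By Hoeffding's inequality, it holds when the samples are independent and identically distributed and the per-sample Hessian entries are bounded uniformly in $P$.

In examples and proofs we rescale so that $\sigma_\epsilon=1$, and we put $W=X/\sqrt P$.

### 4.2 The printed conditions do not determine the extremal eigenvalues

Take $\mathfrak b=P$, so that $\epsilon=W$ and the predicted top eigenvalue is $\rho(\lambda_1)$. Each example below satisfies (0) and (i)–(iii), and violates only one primed condition. We use that the top eigenvalue of a normalised Gaussian or random sign matrix tends to $2$, which is the case $H_{emp}=0$ of Theorem 2.

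**Failure without (ii′):** Let $X$ be a matrix from the Gaussian Orthogonal Ensemble, bordered by a zero first row and column. Let $H_{emp}=\operatorname{diag}(3,0,\dots,0)$. Then $H_{batch}$ is block diagonal and its top eigenvalue tends to $3$. The prediction is $10/3$.

The assumptions of GZR on the loss do not exclude this. In any admissible model, add a parameter $w_0$ and add $\theta(1-\cos w_0)$ to every per-sample loss. All their hypotheses persist. At $w_0=0$ the batch Hessian gains the eigenvalue $\theta$ and is otherwise unchanged. For large $\theta$, the formula cannot hold for both models.

**Failure without (i′):** Take independent random signs, and triple the entries in the row and column of one uniformly random index. Then $\sigma_{ij}^2=1+O(1/P)$ and $\mathbb E|d_{ij}|=O(1/P)$. However $\|W\|\ge3$, whereas the prediction for $H_{emp}=0$ is $\|W\|\to2$.

**Failure without (iii′):** Let $X$ be block diagonal, with blocks of size $d$ and independent entries $\pm\sqrt{P/d}$, where $d\to\infty$ and $d=o(P)$. Let $H_{emp}$ be three times the projection onto the first block. The top eigenvalue is at least $5-o(1)$, against a prediction of $10/3$. The size of the entries may grow arbitrarily slowly.

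Condition (0) is also needed. If all entries of $X$ equal the same random sign, then (i′)–(iii′) hold and $\|W\|=\sqrt P$.

### 4.3 The row sums concentrate

For an unordered pair $e=\{i,j\}$, with $i=j$ allowed, let $W_e$ be the matrix that keeps the entries $(i,j)$ and $(j,i)$ of $W$ and is zero elsewhere. Thus $W=\sum_eW_e$. For symmetric $K$ define
$$\mathcal S(K)=\sum_eW_eKW_e,\qquad R=\mathcal S(I).$$
The map $\mathcal S$ preserves the semidefinite order. If $K$ is diagonal, then $\mathcal S(K)$ is diagonal with entries $\sum_jW_{ij}^2K_{jj}$. Each term $W_eKW_e$ involves only a principal block of $K$ of size at most two. A positive semidefinite block of that size is dominated by twice its diagonal, so
$$\mathcal S(K)\preceq2\,\mathcal S(\operatorname{diag}K)\qquad\text{for }K\succeq0.\tag{1}$$

**Lemma 1.** *Assume (i′)–(iii′), and let $\Pi$ be a deterministic orthogonal projection of rank $o(P)$. Then $\|R-I\|\to0$ and $\|\mathcal S(\Pi)\|\to0$ in probability.*

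*Proof.* For deterministic $a_j\in[0,1]$ put $Z_i=\frac1P\sum_ja_j(X_{ij}^2-\sigma_{ij}^2)$. It suffices to show that $\mathbb E\max_i|Z_i|\to0$. Indeed, $a_j=1$ and (ii′) then give the first claim. The choice $a_j=\Pi_{jj}$ gives the second, by (1) and the boundedness of the variances.

Let $\beta=P^{1/4}$. Take $2P$ probability weights $p_i^{\pm}$ proportional to $e^{\pm\beta Z_i}$, and put $\pi_i=p_i^+-p_i^-$. The entropy of these weights is at most $\log(2P)$, which gives
$$\max_i|Z_i|\le\sum_i\pi_iZ_i+\beta^{-1}\log(2P).$$
Write $X_{ij}^2-\sigma_{ij}^2=d_{ij}+Y_{ij}$, so that $\mathbb E(Y_{ij}\mid\mathfrak F^{ij})=0$. Since $\sum_i|\pi_i|\le1$, the $d_{ij}$ contribute $o(1)$ to $\mathbb E\sum_i\pi_iZ_i$ by (i′).

In $\mathbb E\,\pi_iY_{ij}$ we may subtract from $\pi_i$ its value at $X_{ij}=0$, which is $\mathfrak F^{ij}$-measurable. Setting $X_{ij}=0$ moves every $Z_l$ by at most $X_{ij}^2/P$. It therefore moves $\pi_i$ by at most $(p_i^++p_i^-)(e^{2\beta X_{ij}^2/P}-1)$. So the $Y_{ij}$ contribute at most
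$$\mathbb E\max_{i,j}|Y_{ij}|\big(e^{2\beta X_{ij}^2/P}-1\big).$$
By (iii′), each of these $P^2$ variables has $L^4$ norm $O(\beta/P)$. The expected maximum is thus $O(\beta/\sqrt P)\to0$. ∎

## 5 Main Result

**Theorem 2.** *Assume (0) and (i′)–(iii′). Let $H_{emp}$ have rank $o(P)$, largest eigenvalue $\lambda_1$ and smallest eigenvalue $\lambda_P$. Suppose that $P/\mathfrak b$ stays bounded. Then, up to errors tending to zero in probability, the extremal eigenvalues of $H_{batch}$ are*
$$\lambda_1'=\begin{cases}\lambda_1+\dfrac P{\mathfrak b}\dfrac{\sigma_\epsilon^2}{\lambda_1},&\lambda_1>\sqrt{P/\mathfrak b}\,\sigma_\epsilon,\\[2mm]2\sqrt{P/\mathfrak b}\,\sigma_\epsilon,&\text{otherwise,}\end{cases}\qquad
\lambda_P'=\begin{cases}\lambda_P+\dfrac P{\mathfrak b}\dfrac{\sigma_\epsilon^2}{\lambda_P},&\lambda_P<-\sqrt{P/\mathfrak b}\,\sigma_\epsilon,\\[2mm]-2\sqrt{P/\mathfrak b}\,\sigma_\epsilon,&\text{otherwise.}\end{cases}$$

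The proof rests on the following lemma, established in Appendix A.

**Lemma 3 (Central Lemma).** *Assume only (0) and (iii′).*

*(a) If $K\succ0$ is deterministic, with $\|K\|$ and $\|K^{-1}\|$ bounded, then*
$$W\preceq K^{-1}+\mathcal S(K)+o(1).$$

*(b) Define $F_0=I$, $F_1=W$ and $F_{m+1}=WF_m-RF_{m-1}$. Let $u$ be a deterministic unit vector and $\Pi$ a deterministic orthogonal projection of rank $o(P)$. Then $\mathbb E|\Pi F_mu|^2\to0$ for each fixed $m\ge1$.*

We also use the Chebyshev polynomials $U_0=1$, $U_1=x$, $U_{m+1}=xU_m-U_{m-1}$. They are orthonormal for the measure $d\mu=\frac1{2\pi}\sqrt{4-x^2}\,dx$ on $[-2,2]$, and
$$U_m(\tau+\tau^{-1})=\tau^m+\tau^{m-2}+\dots+\tau^{-m}.\tag{2}$$

*Proof of Theorem 2.* Write $H_{batch}=\sqrt{P/\mathfrak b}\,(A+W)$ and $\theta=\lambda_{\max}(A)$. For large $P$ the matrix $A$ is singular, so $\theta\ge0$. The hypotheses are invariant under a change of sign. It therefore suffices to prove
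$$\lambda_{\max}(A+W)=\rho(\theta)+o(1).$$
By passing to subsequences we may assume that $\theta\to\theta_\infty\in[0,\infty]$. Let $u$ be a unit eigenvector of $A$ for $\theta$. Let $\Pi$ project onto the span of $u$ and the range of $A$. Then $\Pi$ has rank $o(P)$ and $A\preceq\theta\Pi$.

*Upper bound.* Fix $z,\zeta>0$ and take $K=z^{-1}(I-\Pi)+\zeta^{-1}\Pi$. By Lemma 1, $\mathcal S(K)\preceq z^{-1}+o(1)$. Lemma 3(a) then gives
$$A+W\preceq(\theta+\zeta)\Pi+z(I-\Pi)+z^{-1}+o(1)\preceq\max(\theta,z)+z^{-1}+\zeta+o(1).$$
Take $\zeta$ arbitrarily small. Take $z=\max(1,\theta_\infty)$ if $\theta_\infty$ is finite, and $z$ arbitrarily large otherwise. This proves the upper bound. Applied to $\pm W$ with $A=0$, it also shows that $\|W\|\le2+o(1)$.

*Lower bound.* Since $\|R-I\|\to0$ and $\|W\|\le2+o(1)$, comparing the two recursions gives $\|F_m-U_m(W)\|\to0$. By Lemma 3(b),
$$\Pi\,U_m(W)u\to0\qquad\text{for each }m\ge1.\tag{3}$$
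In particular $u^{\top}U_m(W)u\to\int U_m\,d\mu$ for all $m\ge0$. By linearity the same holds for every polynomial. The vectors $U_m(W)u$ are therefore asymptotically orthonormal.

If $\theta_\infty=\infty$, the test vector $u$ suffices, since $u^{\top}(A+W)u=\theta+o(1)$. Otherwise fix $0<y<1$ and an integer $n\ge1$, and set
$$v=u+(I-\Pi)\sum_{m=1}^ny^mU_m(W)u.$$
Then $v^{\top}Av=\theta$. By (3), $v$ differs from $\sum_{m=0}^ny^mU_m(W)u$ by a vector of norm $o(1)$. Orthonormality and the recursion give
$$\lambda_{\max}(A+W)\ge\frac{v^{\top}(A+W)v}{|v|^2}=\frac{\theta_\infty+2y\sum_{m=0}^{n-1}y^{2m}}{\sum_{m=0}^{n}y^{2m}}+o(1).$$
As $n\to\infty$, the last fraction tends to $\theta_\infty(1-y^2)+2y$. The supremum of this over $y\in(0,1)$ is $\rho(\theta_\infty)$. ∎

**Comments on the Proof:** GZR remark that the formula extends to the other outliers. So does this proof. For the $j$th eigenvalue, with $j$ fixed, include the top $j$ eigenvectors of $A$ in the range of $\Pi$. Apply the upper bound on the orthogonal complement of the first $j-1$ of them. In the lower bound let $u$ range over the span of all $j$. The Courant–Fischer principle then gives $\rho(\lambda_j(A))$.

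**Remark 4.** Given (0), (i′) and (iii′), condition (ii′) is necessary for the formula to hold for every $H_{emp}$ of rank at most one. Indeed, the case $A=0$ gives $\|W\|\le3$ with probability tending to one. Now let $A$ have a single nonzero entry $\theta>4$, at an arbitrary diagonal position $i=i(P)$. Let $\lambda=\lambda_{\max}(A+W)$, and let $w$ be row $i$ of $W$ without its diagonal entry. The Schur complement formula gives
$$\frac{|w|^2}{\lambda+3}\le\lambda-\theta-W_{ii}\le\frac{|w|^2}{\lambda-3}.$$
If $\lambda\to\theta+1/\theta$, then $\big||w|^2-1\big|\le4/\theta+o(1)$. As $\theta$ is arbitrary, $|w|^2\to1$ in probability. By (iii′) it also converges in mean, which is (ii′).

## 6 Conclusion

The formula of GZR holds for dependent entries, unequal variances and rank $o(P)$, provided that the entries are sub-Gaussian and the variance conditions hold uniformly over rows. Without these provisos it can fail. With them, the bulk edge and the outliers both come from the calculation for a shift in Section 3. Whether the Hessians of a given network satisfy the conditions is an empirical question that we do not address.

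## Appendix A. Proof of the Central Lemma

Put $\kappa=\max_{i,j}|W_{ij}|$ and $\xi=1+P\kappa^2=1+\max_{i,j}X_{ij}^2$. Since $R\preceq\xi$, we have $\|\mathcal S(K)\|\le\xi\|K\|$ for symmetric $K$. By (iii′),
$$\mathbb Ee^{\gamma\xi}=O(P^2),\qquad\text{and hence}\qquad\mathbb E\xi^p=O(\log^pP)\ \text{ for fixed }p.\tag{4}$$

### A.1 The fluctuation matrix as a shift

Let $b_0,b_1,b_2$ be the standard basis of $\mathbb R^3$, and set
$$T=\begin{pmatrix}0&1&0\\1&1&-1\\0&1&0\end{pmatrix},\qquad L=b_1b_0^{\top},\qquad Q=\operatorname{diag}(0,1,1).$$
The matrix $T$ sends $b_0$ to $b_1$, sends $b_1$ to $(1,1,1)^{\top}$, and fixes $(1,1,1)^{\top}$. Therefore
$$(T^n)_{00}=0\ \text{ if }n=1,\qquad (T^n)_{00}=1\ \text{ for every other }n\ge0.\tag{5}$$

Consider the finite-dimensional space $\mathbb H=\mathbb R^P\otimes\bigotimes_e\mathbb R^3$, with one factor $\mathbb R^3$ for each pair $e$. A $P\times P$ matrix acts on the first factor. For a $3\times3$ matrix $D$, we write $D_e$ for $D$ acting on factor $e$. Define the isometry $J:\mathbb R^P\to\mathbb H$ by $Jv=v\otimes\bigotimes_eb_0$.

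Let $F$ be a polynomial in the entries $w_e=W_{ij}$, with deterministic $P\times P$ matrix coefficients. Its *lift* $\widehat F$ is the operator on $\mathbb H$ obtained by substituting $w_eT_e$ for each $w_e$. The $T_e$ commute with each other and with the coefficients, so lifting respects sums and products.

By (5), $J^{\top}\widehat FJ$ is $F$ with every monomial deleted in which some $w_e$ has exponent one. These monomials have mean zero by (0). Thus
$$\mathbb EF=\mathbb E\,J^{\top}\widehat FJ.\tag{6}$$
This is the only place where (0) is used.

Let $\mathbb H_k$ be spanned by the basis tensors in which at most $k$ of the factors $e$ differ from $b_0$. Then
$$\sum_e|Q_ex|^2\le k|x|^2\qquad\text{for }x\in\mathbb H_k.\tag{7}$$
Write $\|\cdot\|_k$ for the norm of the compression of an operator to $\mathbb H_k$. Any operator $\sum_eM_eD_e$, with $P\times P$ matrices $M_e$, maps $\mathbb H_n$ into $\mathbb H_{n+1}$. So when at most $k$ such operators are applied to $Jv$, each may be replaced by its compression. Finally, set
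$$V=\sum_eW_eL_e,$$
and note that $V^{\top}J=0$.

**Lemma 5.** *There is an absolute constant $C$ with the following property. For every realisation of $W$, every symmetric $K$ with $\|K\|\le1$ and every $k\ge1$, each of*
$$\Big\|\sum_eW_eT_e-V-V^{\top}\Big\|_k,\qquad\Big\|\sum_eW_eKW_eT_e^2-\mathcal S(K)\Big\|_k,\qquad\big\|V^{\top}KV-\mathcal S(K)\big\|_k$$
*is at most $Ck\xi/\sqrt P$.*

The first sum is $\widehat W$. For deterministic $K$, the second is $\widehat{\mathcal S(K)}$.

*Proof.* Let the $M_e$ be symmetric, and let $x,y\in\mathbb H_k$ be unit vectors. If $D=QDQ$, then (7) and the Cauchy–Schwarz inequality give
$$\Big|\Big\langle y,\sum_eM_eD_ex\Big\rangle\Big|\le\|D\|\sum_e\|M_e\|\,|Q_ey|\,|Q_ex|\le k\|D\|\max_e\|M_e\|.\tag{8}$$
If only $D_{00}=0$, then $D=QD+(I-Q)DQ$, and in the same way
$$\Big|\Big\langle y,\sum_eM_eD_ex\Big\rangle\Big|\le\|D\|\sum_e\big(|Q_ey||M_ex|+|M_ey||Q_ex|\big)\le2\sqrt k\,\|D\|\,\Big\|\sum_eM_e^2\Big\|^{1/2}.\tag{9}$$

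For the first quantity use (8) with $D=T-L-L^{\top}$ and $M_e=W_e$. The bound is $O(k\kappa)$.

For the second use (9) with $D=T^2-I$ and $M_e=W_eKW_e$. Here $\sum_eM_e^2\preceq\kappa^2R\preceq P\kappa^4$, so the bound is $O(\sqrt{kP}\,\kappa^2)$.

For the third, note that $L^{\top}L=I-D+LL^{\top}$ with $D=\operatorname{diag}(0,2,1)$. Also $L_e^{\top}$ commutes with $L_f$ when $e\ne f$. Hence
$$V^{\top}KV=\mathcal S(K)-\sum_eW_eKW_eD_e+\Gamma,\qquad\Gamma=\sum_{e,f}W_eKW_fL_fL_e^{\top}.$$
The middle term is $O(k\kappa^2)$ by (8). The operator $\Gamma$ is symmetric, so it remains to bound $\langle x,\Gamma x\rangle$. Write $x=(x_1,\dots,x_P)$ in components along the first tensor factor. Define $y^{jl}\in\mathbb H$ by its components $y_i^{jl}=W_{ij}L_{\{i,j\}}^{\top}x_l$. Then
$$\langle x,\Gamma x\rangle=\sum_{j,l}\sum_{i,h}K_{ih}\big\langle W_{hl}L_{\{h,l\}}^{\top}x_j,\;W_{ij}L_{\{i,j\}}^{\top}x_l\big\rangle=\sum_{j,l}\langle y^{jl},Ky^{lj}\rangle.$$
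Since $LL^{\top}\preceq Q$, the absolute value of this is at most
$$\sum_{j,l}|y^{jl}|^2=\sum_{i,j}W_{ij}^2\,\big|L_{\{i,j\}}^{\top}x\big|^2\le2\kappa^2\sum_e|Q_ex|^2\le2k\kappa^2.$$

The lemma follows because $\kappa$ and $\sqrt P\kappa^2$ are both at most $\xi/\sqrt P$. ∎

### A.2 Proof of Lemma 3(a)

Let $Z=W-K^{-1}-\mathcal S(K)$. By Lemma 5, on $\mathbb H_k$ the lift $\widehat Z$ agrees, up to $O(k\xi/\sqrt P)$, with
$$V+V^{\top}-K^{-1}-V^{\top}KV=-\big(K^{1/2}V-K^{-1/2}\big)^{\top}\big(K^{1/2}V-K^{-1/2}\big)\preceq0.\tag{10}$$
For $k\le\sqrt P$, the operator in (10) has compressed norm at most $2\|V^{\top}KV\|_k+2\|K^{-1}\|=O(\xi)$.

We transfer this negativity to $Z$ by applying (6) to one polynomial. Let $P$ be large, and take
$$m=\lceil P^{1/7}\rceil,\qquad k=2m,\qquad c=m^{3/2}.$$
Let $Y$ be the compression of $2+\widehat Z/c$ to $\mathbb H_k$. Put $t=C_0\xi/c$, with $C_0$ a sufficiently large constant. By the above, $Y=Y_0+\Delta$, where $Y_0$ is symmetric and
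$$2-t\preceq Y_0\preceq2,\qquad\|\Delta\|\le\frac{tk}{\sqrt P}\le\frac t{2m^2}.$$

Suppose first that $t\le1$. Then $\|U_a(Y_0)\|\le a+1$, by (2) with $|\tau|=1$. Induction on the recursion gives
$$U_n(Y)=U_n(Y_0)+\sum_{a+b=n-1}U_a(Y_0)\,\Delta\,U_b(Y).$$
So $M=\max_{n\le m}\|U_n(Y)\|$ satisfies $M\le m+1+m^2\|\Delta\|M$. Hence $M\le2(m+1)$.

Suppose instead that $t>1$. Then the recursion gives
$$\|U_m(Y)\|\le(\|Y\|+1)^m\le(5t)^m\le e^{2mt}\le e^{\gamma\xi/2},$$
where the last step holds because $mt=C_0\xi/\sqrt m$.

Combining the two cases with (6) and (4),
$$\mathbb E\operatorname{Tr}U_m(2+Z/c)^2=\mathbb E\operatorname{Tr}J^{\top}U_m(Y)^2J\le P\big(4(m+1)^2+\mathbb Ee^{\gamma\xi}\big)=O(P^3).$$

Now fix $\delta>0$. If $\tau\ge1$ and $\tau+\tau^{-1}\ge2+\delta/c$, then $\tau\ge1+\sqrt{\delta/c}$. By (2), whenever $\lambda_{\max}(Z)\ge\delta$ we therefore have
$$\operatorname{Tr}U_m(2+Z/c)^2\ge\big(1+\sqrt{\delta/c}\big)^{2m}\ge\exp\big(\sqrt\delta\,m^{1/4}\big).$$
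Markov's inequality gives $\mathbb P(\lambda_{\max}(Z)\ge\delta)=O\big(P^3e^{-\sqrt\delta\,P^{1/28}}\big)\to0$. ∎

### A.3 Proof of Lemma 3(b)

Now $m$ is fixed and $k=2m$. Write $\simeq$ for equality up to an error of norm at most $C_m\xi^{C_m}/\sqrt P$, where $C_m$ depends only on $m$. By (4), such an error has expected norm tending to zero. The relation survives multiplication by boundedly many factors of norm $O(\xi)$. By Lemma 5, the compressions of $V$, $\widehat W$, $R$ and $\widehat R$ are such factors.

The matrix $F_m^{\top}\Pi F_m$ is a fixed linear combination of words in $W$, $R$ and $\Pi$, each with at most $2m$ letters $W$ or $R$. In its lift, Lemma 5 lets us replace $\widehat W$ by $V+V^{\top}$ and $\widehat R$ by $R$. Thus
$$J^{\top}\,\widehat{F_m^{\top}\Pi F_m}\,J\simeq(\Phi_mJ)^{\top}\Pi\,(\Phi_mJ),$$
where $\Phi_n$ is defined like $F_n$, with $V+V^{\top}$ in place of $W$.

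We claim that $\Phi_nJ\simeq V^nJ$ for $n\le m$. This is exact for $n=0,1$, since $V^{\top}J=0$. By induction and Lemma 5,
$$\Phi_{n+1}J\simeq(V+V^{\top})V^nJ-RV^{n-1}J=V^{n+1}J+(V^{\top}V-R)V^{n-1}J\simeq V^{n+1}J.$$

Next apply the third estimate of Lemma 5 successively to $K=\Pi,\mathcal S(\Pi),\dots,\mathcal S^{m-1}(\Pi)$, each scaled by its norm. These matrices are random, which is harmless because the lemma holds for every realisation. We obtain
$$(\Phi_mJ)^{\top}\Pi\,(\Phi_mJ)\simeq J^{\top}(V^{\top})^m\,\Pi\,V^mJ\simeq\mathcal S^m(\Pi).$$
By (6) and (1),
$$\mathbb E|\Pi F_mu|^2\le2\sum_{i_0,\dots,i_m}u_{i_0}^2\,\mathbb E\big[W_{i_0i_1}^2\cdots W_{i_{m-1}i_m}^2\big]\,\Pi_{i_mi_m}+o(1).$$
By Hölder's inequality and (iii′), each expectation in the sum is $O(P^{-m})$. The sum is therefore $O(\operatorname{Tr}\Pi/P)$, which tends to zero. ∎
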